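# A Kosterlitz–Thouless Transition for Ranking from Pairwise Comparisons on Planar Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report asks how many comparisons are needed to estimate Bradley–Terry–Luce scores when the items lie on a planar grid and only nearby items are compared. For two items at distance $D$, the Cramér–Rao bound is an effective resistance of order $\log D$. We show that a constant number of comparisons per edge attains this rate, together with the optimal entrywise error $O(\log n)$, for all scores with bounded differences across edges. We also show that no estimator attains it when the worst-case Fisher information per edge is below $1/\pi$. In particular, one comparison per edge of the square grid is never enough. When the information is a small constant, the minimax risk exceeds every power of $\log D$. Both phases are governed by vortices, which arise because win counts are integers.

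## 1 Introduction

In the Bradley–Terry–Luce (BTL) model, $n$ items with unknown scores $\theta^\star\in\mathbb R^n$ are the nodes of a graph $G=(V,E)$. Each adjacent pair is compared $L$ times. The outcomes are independent, and $i$ beats $j$ with probability $\sigma(\theta_i^\star-\theta_j^\star)$, where $\sigma(x)=1/(1+e^{-x})$. Following Chen [3], we restrict only the local dynamic range: for a known $\kappa_E>1$,
$$\theta^\star\in\Theta:=\{\theta:\ |\theta_i-\theta_j|\le\log\kappa_E\text{ for all }(i,j)\in E\}.$$

**Definition 1.** The graph $\mathsf{Grid2D}(n,r)$ has nodes $\{1,\dots,\sqrt n\}^2$, with an edge between any two nodes at $\ell_1$ distance at most $r$. The case $r=1$ is the *square grid*.

This is the graph $\mathsf{Grid2D}(n,r,p=1)$ of [3]. For distinct items $k,\ell$, define
$$D:=\|k-\ell\|_\infty,\qquad \lambda:=L\sigma'(\log\kappa_E)\asymp \frac L{\kappa_E},\qquad \mathcal M_{k,\ell}:=\inf_{\widehat\Delta}\sup_{\theta^\star\in\Theta}\mathbb E\big(\widehat\Delta-(\theta_k^\star-\theta_\ell^\star)\big)^2 .$$
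Thus $\lambda$ is the least Fisher information that an edge can carry. On the square grid, the Cramér–Rao bound for $\theta_k^\star-\theta^\star_\ell$ is an effective resistance. Its worst-case order is $\log(2+D)/\lambda$, for every $L\ge1$.

The obstacle to attaining this bound is bias. The mean of an estimate made from one edge is a polynomial in the winning probability, so it cannot equal the score difference. These biases add up over the $D$ or more edges between $k$ and $\ell$, whereas the noise is only of order $\sqrt{\log D}$. Chen [3] pointed out this accumulation of residual terms, and asked whether maximum likelihood attains the resistance rate at polylogarithmic degree. We study the underlying question of when any estimator does.

### 1.1 Main contributions

1. **A constant number of comparisons per edge suffices.** On the square grid, if $\lambda$ exceeds a universal constant, an explicit estimator has mean squared error $O(\log(2+D)/\lambda)$, and its bias is bounded uniformly in $D$. A variant has entrywise error $O(\log n)$. Both rates are optimal (Theorem 1 and Proposition 1).

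2. **One comparison per edge does not.** If $\lambda<1/\pi$, then $\mathcal M_{k,\ell}/\log D\to\infty$. This covers $L=1$ for every $\kappa_E>1$. If $\lambda$ is small, then $\mathcal M_{k,\ell}\ge\exp(c\sqrt{\log D})$ (Theorem 2).

3. **The rate predicted in [3] holds at bounded degree.** On $\mathsf{Grid2D}(n,r)$, it holds without residual terms once $r^2L$ exceeds a constant (Corollary 1).

Since $\mathcal M_{k,\ell}$ is nonincreasing in $L$, the square grid has a critical number of comparisons $L_c\asymp\kappa_E$, with $L_c\ge2$. The minimax risk is $O(\log(2+D))$ exactly when $L\ge L_c$. The effective resistance shows no sign of this transition.

### 1.2 Related works

Hendrickx, Olshevsky and Saligrama [11, 12] identified effective resistance as the relevant quantity when every edge has many comparisons. Chen [3] proved pairwise resistance bounds for the maximum likelihood estimator (MLE). On planar grids these require $r^2L\gtrsim n\log n$. The divide-and-conquer analysis in [3] allows polylogarithmic degrees but leaves its residual terms uncontrolled.

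Other entrywise bounds for general graphs use the Laplacian spectral gap [10, 14, 17]. The recent results of Han, Luo and Xu [10] and of Yang and Ma [17] need a gap of at least logarithmic order, and they depend on the global dynamic range. The gap of the square grid is of order $L/n$, so they also need $L\gtrsim n\log n$.

Our arguments borrow several ideas.

- The competition between the energy and entropy of vortices is due to Kosterlitz and Thouless [13].
- Removing integrality constraints scale by scale with spin waves is the idea of Fröhlich and Spencer [7]; see [4] for recent work on disordered models. Here this must be done for bounded binomial variables, by a procedure that does not know $\theta^\star$.
- Our treatment of sparse defects follows Gács [8]. Growing a region until it is neutral resembles the decoder of [5].
- The lower bounds use the link between conditional scores and nuisance mixtures [15], and disagreement percolation [2].

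The closest statistical results concern different models. Garban and Sepúlveda [9] found a transition for reconstructing a Gaussian free field from its values modulo a period. Abbe et al. [1] studied synchronization of compact groups on grids.

### 1.3 Notation

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Constants are universal unless stated otherwise. Distances are $\ell_\infty$ distances unless stated otherwise, and edges and faces are located at their centers. For a random variable, $\|\cdot\|_4$ is the $L^4$ norm.

## 2 Preliminaries

### 2.1 Flows and dual paths

Orient the edges of $\mathbb Z^2$ east and north. Write $\theta_e=(\nabla\theta)_e$ for the score of the head of $e$ minus that of its tail. Let $y_e$ count the wins of the head, so that
$$\mathbb P(y_e=m)\propto\binom Lm e^{m\theta_e^\star}.$$
A *unit flow* from $\ell$ to $k$ is an edge function $I$ with $\langle I,\nabla\theta\rangle=\theta_k-\theta_\ell$ for all $\theta$.

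A *face* is a unit square. Let $\partial F$ be the unit counterclockwise circulation around $F$, and put $\partial\psi=\sum_F\psi(F)\,\partial F$. Every divergence-free flow in a box has this form, with $\psi$ supported in that box. Moreover,
$$\langle\partial\psi,\nabla\theta^\star\rangle=0.\tag{1}$$

Let $Q(F,\rho)$ be the set of faces within distance $\rho$ of $F$. Its *sides* are all the sides of these faces. A *dual path* is a sequence of distinct faces in which consecutive faces share a side; the path *crosses* those sides. For an integer $\rho$, the path *travels $\rho$* if it ends on first reaching distance $\rho$ from its initial face.

### 2.2 Densities on cosets and a rejection test

A random vector has *density $w$ on a coset of* a closed subgroup $\Gamma\subset\mathbb R^m$ if its law is proportional to $w$ times Haar measure on that coset. The quotient integral formula [6, Section 2.6] gives the following rules.

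**Fact 1.** Let $\xi$ have density $w$ on a coset of $\Gamma$, and let $\Pi$ be a linear map. Given $\Pi\xi$, the vector $\xi$ has density $w$ on a coset of $\Gamma\cap\ker\Pi$. If $\Pi\Gamma$ is closed, then $\Pi\xi$ has a density on a coset of $\Pi\Gamma$, obtained by integrating $w$ over fibers.

Let $f$ be a continuous log-concave probability density on $\mathbb R$, and let $\bar f(t)=\sum_{m\in\mathbb Z}f(t+m)$. The total variation of $f$ is $2\|f\|_\infty$, so Euler summation gives $|\bar f-1|\le\|f\|_\infty$.

The *$f$-test at $t$* uses a fresh coin and passes with probability $(1-\|f\|_\infty)_+/\bar f(t)$. It satisfies
$$\mathbb P(\text{fail at }t)\le2\|f\|_\infty,\qquad \sum_{m\in\mathbb Z}f(t+m)\,\mathbb P(\text{pass at }t+m)\ \text{ does not depend on }t.\tag{2}$$

## 3 Attaining the Cramér–Rao rate

### 3.1 Main results

**Theorem 1.** There is a universal constant $\lambda_1$ such that the following holds on the square grid whenever $\lambda\ge\lambda_1$, for all $k\neq\ell$ and all $\theta^\star\in\Theta$. Write $\Delta^\star=\theta_k^\star-\theta_\ell^\star$.

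(a) The estimator $\widehat\Delta$ of Section 3.2 satisfies
$$\mathbb E(\widehat\Delta-\Delta^\star)^2\lesssim\frac{\log(2+D)}\lambda,\qquad|\mathbb E\widehat\Delta-\Delta^\star|\lesssim\frac1{\sqrt\lambda}.$$

(b) A truncated version $\widetilde\Delta$ satisfies, for each $t\ge1$, with probability at least $1-e^{-t}$,
$$|\widetilde\Delta-\Delta^\star|\le C(\kappa_E)\big(\sqrt{t\log(2+D)}+t\big).$$
In particular, with probability at least $1-n^{-10}$, all score differences are estimated simultaneously to within $C'(\kappa_E)\log n$.

*Proof outline.* We subtract simulated continuous noise from the win counts. After a rejection step, this noise has an exponential-family law with parameter $\nabla\theta^\star$, subject to integrality constraints. Without the constraints, integration by parts would give an exactly unbiased estimator. We remove the constraints attached to faces by tests along circulations, which by (1) do not involve $\theta^\star$. A failed test is repeated on a larger annulus, and the edges used up by the tests form sparse holes. The estimator sends a current around these holes. The full proof is in Section 3.3.

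The next two results are proved in Appendix A.

**Proposition 1.** On the square grid with $\kappa_E\ge2$ and $\lambda\ge1$, one has $\mathcal M_{k,\ell}\gtrsim\log(2+D)/\lambda$. For large $n$ and any estimator, there is a $\theta^\star\in\Theta$ under which the largest pairwise error is at least $c\log n/\sqrt\lambda$ with probability at least $1/2$.

**Corollary 1.** On $\mathsf{Grid2D}(n,r)$ with integer $1\le r\le\sqrt n$ and $r^2L\ge C(\kappa_E)$,
$$\mathcal M_{k,\ell}\le C'(\kappa_E)\Big(\frac{\log(2+D/r)}{r^2}+1\Big)\frac1{r^2L}.$$

For bounded $L$, the first term in the parentheses matters only when $r^2\lesssim\log n$. An assumption that the degree greatly exceeds $\log n$ therefore excludes the whole range in which planar locality affects the rate.

### 3.2 The estimator

**Removing the boundary.** Choose a square of side $D$ in the grid that contains $k$ and $\ell$. Fold $\mathbb Z^2$ onto it by reflections, and pull back $\theta^\star$. The estimator below reads only edges within distance $10D$ of $k$, and these cover each original edge $O(1)$ times. We divide the comparisons on an edge among its copies.

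After reducing $L$ by a constant factor, we may therefore assume independent data on a finite box around $k$, as large as we like. We take it so large that its boundary affects none of the events considered below.

**Parameters.** Put $v=L/(4\kappa_E)\asymp\lambda$ and $b=\varepsilon\sqrt v$. Define scales by
$$m_j=\lfloor\tfrac14\log_2q_j\rfloor,\qquad\rho_j=2^{m_j}q_j,\qquad q_{j+1}=4^{m_j}q_j,$$
so that $q_j^{3/2}/4\le q_{j+1}\le q_j^{3/2}$. The constants are chosen in this order: a large power of two $q_0$, a small $\varepsilon$, and a large $\lambda_1$. In particular $b$ is large.

Let $h(x)\propto\cos^4(x/b)$ on $|x|<\pi b/2$, and let $h_\tau(x)\propto h(x)e^{\tau x}$. Both are log-concave $C^2$ probability densities on $\mathbb R$. Put $\varphi=-h'/h=(4/b)\tan(x/b)$. For $X\sim h$,
$$\|\varphi(X)\|_4\lesssim b^{-1},\qquad\mathbb E\varphi'(X)\lesssim b^{-2},\qquad\|h_\tau\|_\infty\lesssim b^{-1}\ \text{ if }|\tau|\le b^{-1}.\tag{3}$$

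The algorithm maintains a *state*. Each edge is *active* or *frozen*, and each face is *charged* or *neutral*. Let $\mathcal A$ be the set of active edges and $\mathcal C$ the set of charged faces.

**Phase 1: local estimation.** Draw independent variables $X_e,W_e,U_F\sim h$ for all edges $e$ and faces $F$. Set
$$T=X+W+\partial U,\qquad z=y-T,\qquad\widehat\theta_e=\log\frac{\bar z_e}{L-\bar z_e},$$
where $\bar z_e$ is $z_e$ clipped to $[v,L-v]$. Note that $|T_e|\le2\pi b\le v/2$. If $D<q_0$, output the signed sum of $\widehat\theta_e$ along a shortest path from $\ell$ to $k$ and stop.

Freeze $e$ if $z_e\notin[v,L-v]$. Otherwise, define binomial coefficients by the gamma function and let
$$\delta_e=\log\binom L{z_e}-\log\binom L{y_e}-\widehat\theta_eT_e.$$
On $[v/2,L-v/2]$, the derivative of $\log\binom Lx$ is $-\log\frac x{L-x}+O(1/v)$. Hence $|\delta_e|\le C_1\varepsilon^2$ for a universal $C_1$. Make $e$ active with probability $\exp(\delta_e-C_1\varepsilon^2)$, and freeze it otherwise.

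For each face $F$ with four active sides, run the $h_{-\langle\partial F,\widehat\theta\rangle}$-test at $U_F$. Faces that pass are neutral, and all other faces are charged. The result is *state $0$*.

**Phase 2: neutralization.** An *annulus test* $(F,\rho)$ consists of three operations.

1. Freeze the sides of $Q(F,\rho)$. Let $\operatorname{dist}_{\mathcal A}(F,F')$ be the least number of active edges crossed by a dual path from $F$ to $F'$. Put $\psi=(1-4\operatorname{dist}_{\mathcal A}(F,\cdot)/\rho)_+$.

2. If $\psi$ vanishes outside $Q(F,2\rho)$, call the test *admissible* and put $a=\partial\psi$. This circulation is supported on active edges, and $|a_e|\le4/\rho$. Run the $f$-test at $0$ for
$$f(t)\propto e^{-t\langle a,\widehat\theta\rangle}\prod_{e:\,a_e\ne0}h(X_e+ta_e).\tag{4}$$
If it passes, declare all faces of $Q(F,\rho)$ neutral.

3. In every case, freeze the sides of $Q(F,2\rho)$.

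Let $J=\max\{j:q_j\le D\}$. For $0\le j<J$, *stage $j$* turns state $j$ into state $j+1$ as follows.

Select a charged face $F$ if all charged faces of $Q(F,3\rho_j)$ lie in $Q(F,5q_j)$ and $F$ is lexicographically first among them. Faces within $3\rho_j$ of the boundary are never selected. Any two selected faces are more than $3\rho_j$ apart. For each selected $F$, perform annulus tests with $\rho=8q_j,16q_j,\dots,\rho_j/2$, stopping at the first pass. This changes the state only on $Q(F,\rho_j)$.

**Phase 3: global estimation.** Let $d(\cdot)$ be one plus the distance to $\{k,\ell\}$. Fix a deterministic unit flow $I^0$ from $\ell$ to $k$, supported within distance $2D$ of $k$, with $|I_e^0|\lesssim1/d(e)$. One obtains it by averaging nearly straight paths from $\ell$ to $k$ through a random point of their perpendicular bisector; see [16, Chapter 2].

For a large constant $C_2$, put $\operatorname{cap}_e=C_2/d(e)$ if $e$ is active in state $J$, and $\operatorname{cap}_e=0$ otherwise. Give a dual step $F\to F'$ across $e$ the weight $\operatorname{cap}_e-\epsilon I_e^0$. Here $\epsilon$ is the sign for which $\epsilon(\partial\psi)_e=\psi(F')-\psi(F)$.

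Let $\chi(F)$ be the least total weight of a dual path in $Q(F,d(F)/10)$ ending at $F$. The trivial path is allowed. Output
$$\widehat\Delta=\langle I,g\rangle,\qquad\text{where}\quad I=I^0+\partial\chi,\quad g_e=\widehat\theta_e+\varphi(X_e).\tag{5}$$
Then $I$ is a unit flow supported within distance $3D$ of $k$.

### 3.3 Proof of Theorem 1

Let $\tau_e=\theta_e^\star-\widehat\theta_e$. Both $\mathbb Ey_e$ and $L-\mathbb Ey_e$ are at least $2v$. Binomial moment bounds and the inequality $|\log x-\log x'|\le|x-x'|/\sqrt{xx'}$ give
$$\|\tau_e\|_4\lesssim v^{-1/2},\qquad\|g_e-\theta_e^\star\|_4\lesssim b^{-1}.\tag{6}$$
Since also $|\widehat\theta_e|\le\log(4\kappa_E)$, this settles the case $D<q_0$. Assume from now on that $D\ge q_0$.

**Step 1: an exact conditional law.** As the algorithm runs, we keep a record $\mathcal F$. It contains:

- the vector $z$, and the outcomes of all decisions and tests;
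- $U_F$ for each face that is charged in state $0$;
- $(X_e,W_e)$ for each frozen edge, with one exception.

The exception concerns the edges frozen right after a passed annulus test. On these we record $W$ and the line $X+\mathbb Ra$, but not the position on the line. Define the closed group
$$\Gamma(\mathcal A,\mathcal C)=\big(\mathbb Z^E+\operatorname{span}_{\mathbb R}\{\partial F:F\notin\mathcal C\}\big)\cap\mathbb R^{\mathcal A},$$
where $\mathbb R^{\mathcal A}$ denotes the edge functions that vanish outside $\mathcal A$.

**Lemma 1.** In state $0$, and after operations 1 and 3 of each annulus test, the following holds. Given $\mathcal F$, the vector $(X_e,W_e)_{e\in\mathcal A}$ has density $\prod_{e\in\mathcal A}h_{\tau_e}(X_e)h_{\tau_e}(W_e)$ on a coset of $\{(x,w):x+w\in\Gamma(\mathcal A,\mathcal C)\}$.

*Proof.* We use Fact 1 throughout. Given $z$, the vector $(X,W,U)$ is constrained by $z+T\in\mathbb Z^E$. An edge made active contributes the factor
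$$\binom L{y_e}e^{\theta_e^\star y_e}e^{\delta_e-C_1\varepsilon^2}=(\text{function of }z_e)\cdot e^{\tau_eT_e}.$$
The factor of any other edge involves only recorded variables.

Consider a face with four active sides. By (1), the variable $U_F$ has the factor
$$h(U_F)e^{U_F\langle\partial F,\tau\rangle}=h(U_F)e^{-U_F\langle\partial F,\widehat\theta\rangle},$$
which is proportional to the density used in its test. The remaining variables determine $U$ on the neutral faces exactly modulo integers. By (2), summing over these integers gives a constant. This proves the lemma in state $0$.

Freezing an edge and recording its variables is a conditioning, and it preserves the stated form. This handles operation 1 and inadmissible tests. It also handles failed tests, because the probability of failure is then a function of the record.

Now consider a passed test, and let $\mathcal C'=\mathcal C\setminus Q(F,\rho)$. We claim that, just after operation 1,
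$$\Gamma(\mathcal A,\mathcal C)+\mathbb Ra=\Gamma(\mathcal A,\mathcal C'),\qquad\{t:ta\in\Gamma(\mathcal A,\mathcal C)\}=\mathbb Z.\tag{7}$$
Note that $\psi=1$ on $Q(F,\rho)$ and $\psi=0$ on $\mathcal C'$. This gives the inclusion $\subset$ in the first identity, and it shows that $a\in\Gamma(\mathcal A,\mathcal C)$.

For the reverse inclusion, let $x=m+\partial u\in\Gamma(\mathcal A,\mathcal C')$, with $m$ integral and $u=0$ on $\mathcal C'$. Since $x$ vanishes on the sides of $Q(F,\rho)$, the function $u$ equals a constant $t$ modulo $1$ there. Thus $u-t\psi$ is integral on $\mathcal C$, and $x-ta\in\Gamma(\mathcal A,\mathcal C)$.

For the second identity, suppose that $ta=m+\partial u$ with $u=0$ on $\mathcal C$. Then $t\psi-u$ has integer differences and vanishes outside the box, so it is integral. Its value at $F$ is $t$. This proves (7).

On the active sides of $Q(F,2\rho)$, condition on $W$ and on the line $X+\mathbb Ra$. Let $t$ be the position of $X$ on this line. By (1), the factor of the density that depends on $t$ is (4), up to translation.

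Now integrate out $t$. By (7), the fibers are cosets of $\mathbb Z$, and the image is the group required for the new state. By (2), the weight of a fiber on the event of passing is constant. ∎

**Step 2: repeated failures are rare.**

**Lemma 2.** Fix a face $F$ and a stage $j$. The probability that $F$ is selected, and that all its $m_j-3$ tests are admissible and fail, is at most $q_j^{-50}$.

*Proof.* Fix a small constant $\eta$ and put $w=\lceil4/\eta\rceil$. Choose a multiple $M$ of $w$ with $4\cdot2^{-M/(2w)}\le\eta$. Call an admissible test *flat* if the density (4) satisfies $f(M)f(-M)\ge f(0)^2/4$.

We first show that, given the record before an admissible test,
$$\mathbb P(\text{the test is flat and fails})\le\eta.\tag{8}$$
Condition on all active variables except the position $t$ on the line, and regard $f$ as a fixed density on that line. By Lemma 1 and (7), $t$ has law proportional to $f$ on a coset of $\mathbb Z$. If $\|f\|_\infty\le\eta/2$, then (8) follows from (2).

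Otherwise, at distance $w$ from its mode, $f$ is at most $1/w\le\|f\|_\infty/2$. By log-concavity, every step of length $M$ away from the mode multiplies $f$ by at most $2^{-M/w}$. Applying Cauchy–Schwarz on each side of the mode gives
$$\mathbb P(\text{flat})\le\frac{2\sum_t\sqrt{f(t+M)f(t-M)}}{\sum_tf(t)}\le4\cdot2^{-M/(2w)}\le\eta.$$
This proves (8).

Next, the identity $\cos(x+u)\cos(x-u)=\cos^2x-\sin^2u$ implies
$$h(x+u)h(x-u)\ge h(x)^2\big(1-u^2\varphi'(x)\big).$$
An admissible test is therefore flat whenever
$$(4M/\rho)^2\sum_e\varphi'(X_e)\le3/4,\tag{9}$$
where the sum runs over all sides of $Q(F,2\rho)$ that are not sides of $Q(F,\rho)$. There are $O(\rho^2)$ such edges. By (3) and Markov's inequality, (9) fails with probability $O(M^2/b^2)\le\eta$. Unconditionally, these events are independent for different dyadic $\rho$.

Let $m=m_j-3$. If all $m$ tests are admissible and fail, then at least half of them violate (9), or at least half are flat and fail. The flatness of a failed test is determined by the subsequent record, so (8) can be iterated. The total probability is at most $2\cdot2^m\eta^{m/2}$. Since $m\ge\frac18\log_2q_j$, a small universal $\eta$ gives the claim. ∎

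**Step 3: the holes are sparse.** For the analysis only, run the $h_{\tau_e}$-test at $W_e$ on every edge. Call an edge *open* in a given state if it is active and passes this test. These outcomes depend on $\theta^\star$. They are not used by the algorithm and are not part of $\mathcal F$.

Set $c_0=1$ and $c_{j+1}=c_j(1-5\cdot2^{-m_j})$. For large $q_0$, all $c_j$ are at least $1/2$. Call a face *$j$-good* if, in state $j$, it is neutral and every dual path that starts there and travels $q_j$ crosses at least $c_jq_j$ open edges. Otherwise call it *$j$-bad*.

**Lemma 3.** For $j\le J$, any given face is $j$-bad with probability at most $q_j^{-30}$.

*Proof.* By (2), (3), (6) and Chebyshev's inequality, a given edge is not open in state $0$ with probability $O(\varepsilon^2+1/b)$. The same bound holds for a given face being charged. A union bound proves the case $j=0$.

The data, the simulated noise and the coins are independent inputs attached to edges and faces. Stage $i$ has range at most $5\rho_i$, so state $j$ at any location depends only on inputs within distance $q_j$. Hence $j$-goodness is independent for two faces more than $5q_j$ apart.

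Assume the lemma for $j$, fix $F_0$, and put $Q_0=Q(F_0,2q_{j+1})$. Consider two events:

- $Q_0$ contains two $j$-bad faces more than $5q_j$ apart;
- the event of Lemma 2 occurs at some face of $Q_0$.

Their total probability is $O(q_j^6q_j^{-60}+q_j^3q_j^{-50})$, which is at most $q_j^{-45}\le q_{j+1}^{-30}$. We show that $F_0$ is $(j+1)$-good if neither occurs.

Suppose that $F_0$ is charged in state $j$. Then the lexicographically first charged face $F$ of $Q_0$ is within $5q_j$ of $F_0$ and is selected. Consider its test of radius $\rho$, and a dual path from $F$ that travels $2\rho$. For $2\le i<\rho/q_j$, take the subpath that starts on first reaching distance $\rho+iq_j$ from $F$ and travels $q_j$.

These subpaths cross disjoint sets of edges, start at $j$-good faces, and avoid the newly frozen edges. Together they cross at least $(\rho/q_j-2)q_j/2\ge\rho/4$ active edges. So every test at $F$ is admissible, one of them passes, and $F_0$ becomes neutral.

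It remains to count crossings. At most one face of $Q_0$ is selected. Hence a single box $Q(F,\rho_j)$ contains all $j$-bad faces and all newly frozen edges of $Q(F_0,q_{j+1})$.

A path that starts at $F_0$ and travels $q_{j+1}$ contains $4^{m_j}$ successive subpaths that travel $q_j$, starting at distances $0,q_j,2q_j,\dots$ from $F_0$. At most $5\cdot2^{m_j}$ of them start in $Q(F,2\rho_j)$. Each of the others crosses at least $c_jq_j$ edges that are still open. The total is at least $c_{j+1}q_{j+1}$. ∎

For a face $F$, let $j_*\le J+1$ be the least index such that all faces of $Q(F,100q_{i+1})$ are $i$-good for every $i$ with $j_*\le i\le J$. Put $R_F=q_{j_*}$. Since $q_{i+1}^2q_i^{-30}\le q_{i+1}^{-18}$, Lemma 3 gives
$$\mathbb P(R_F>t)\lesssim t^{-18}.\tag{10}$$
Stage $i$ acts only within $\rho_i+1$ of an $i$-bad face. Cutting paths into subpaths as above, we obtain the following property.

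> **(P)** Let $\rho$ be an integer with $R_F\le\rho\le D$, and let $q_j\le\rho<q_{j+1}$. On $Q(F,60\rho)$, the final state equals state $j$ and has no charged face. Every dual path that starts in $Q(F,50\rho)$ and travels $\rho$ crosses at least $\rho/4$ open edges.

From now on, "active" and "open" refer to the final state. Fix one face incident to $k$ and one incident to $\ell$, and let $R$ be the larger of their two radii.

**Step 4: the current avoids the holes.** The flow $I^0$ is divergence-free inside $Q(F,d(F)/10)$. Its flux across a dual path in that box therefore depends only on the endpoints, and loops have nonnegative weight. For a path in $Q(F,\rho)$ with $\rho\le d(F)/10$, the flux is $O(\rho/d(F))$. It follows that $|\chi|\lesssim1$ and $|I_e|\lesssim1$ always.

For $C_2$ large enough, the flux bound also gives the following.

> **(Q)** For $1\le\rho\le d(F)/10$, a dual path in $Q(F,\rho)$ that crosses at least $\rho/4$ active edges has positive weight.

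Suppose for the rest of this step that $R\le D/1000$. Let $e$ lie within distance $3D$ of $k$ and have $d(e)\ge100R$, and let $F,F'$ be its two faces. By (P) near $k$ or $\ell$ and by (Q), a minimizing path for $\chi(F)$ stays in $Q(F,d(F)/40)$. Extending it by one step, and erasing a loop if necessary, gives a competitor for $\chi(F')$. The same holds with $F$ and $F'$ exchanged. These two inequalities say that
$$|I_e|\le\operatorname{cap}_e\qquad\text{whenever }d(e)\ge100R.\tag{11}$$

By (P) with $\rho=4R$ and planar duality, an open circuit surrounds $k$ between radii $110R$ and $120R$. Another surrounds $\ell$, and their interiors are disjoint.

These circuits are joined by open edges within distance $10D$ of $k$. Otherwise some minimal cut of that box separates them and contains no open edge. This cut meets a shortest path from $k$ to $\ell$ at an edge $e$ with $100R\le d(e)\le D+1$. Since it separates $k$ from $\ell$, it contains a dual path that starts next to $e$ and travels $\lceil d(e)/10\rceil$. This contradicts (P).

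Let $I'$ be the restriction of $I$ to the edges strictly outside both circuits, and let $\mathcal O$ be the set of open edges. By (11), $I'$ is supported on $\mathcal A$. Its divergence is supported on the two circuits, so it equals the divergence of some flow on $\mathcal O$ within distance $10D$ of $k$. The difference of these two flows is a circulation on active edges. By (P) with $\rho=D$, it is a combination of boundaries of neutral faces. Therefore
$$\mathbb RI'\subset\Gamma(\mathcal A,\mathcal C)+\mathbb R^{\mathcal O},\qquad|I_e'|\le C_2/d(e).\tag{12}$$

If $R>D/1000$, set $I'=0$ instead. In both cases (12) holds, and $I-I'$ is supported on $\{e:d(e)\le4000R\}$.

**Step 5: integration by parts.** Let $\mathcal G$ consist of the final record, the outcomes of the tests of Step 3, and $W_e$ for $e\in\mathcal A\setminus\mathcal O$. Then $I'$ is $\mathcal G$-measurable. The outcomes on frozen edges do not alter Lemma 1, because $W$ is already recorded there.

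Integrate out $(W_e)_{e\in\mathcal O}$ in Lemma 1. The fibers are cosets of $\Gamma(\mathcal A,\mathcal C)\cap\mathbb R^{\mathcal O}$, a group that contains $\mathbb Z^{\mathcal O}$. By (2), all fibers have the same weight. Thus, given $\mathcal G$, the vector $(X_e)_{e\in\mathcal A}$ has density $\prod_{e\in\mathcal A}h_{\tau_e}(X_e)$ on a coset of $\Gamma(\mathcal A,\mathcal C)+\mathbb R^{\mathcal O}$.

If $I'\ne0$, then by (12) this coset is a union of lines parallel to $I'$. On each line, the conditional density is $C^2$ and compactly supported. Its logarithmic derivative is
$$-\langle I',\varphi(X)-\tau\rangle=-\langle I',g-\nabla\theta^\star\rangle.$$
The two usual score identities, followed by (3) and (12), give
$$\mathbb E\langle I',g-\nabla\theta^\star\rangle=0,\qquad\mathbb E\langle I',g-\nabla\theta^\star\rangle^2=\mathbb E\sum_e(I_e')^2\varphi'(X_e)\lesssim\frac{\log D}{b^2}.$$

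Since $I$ is a unit flow, $\widehat\Delta-\Delta^\star=\langle I,g-\nabla\theta^\star\rangle$. By Hölder's inequality, (6) and (10), the part coming from $I-I'$ has $L^2$ norm at most
$$C\sum_e\mathbb P\big(R\ge d(e)/4000\big)^{1/4}\,\|g_e-\theta_e^\star\|_4\lesssim\frac1b\sum_ed(e)^{-9/2}\lesssim\frac1b.$$
As $b^2\asymp\lambda$, this proves part (a).

**Step 6: exponential tails.** Constants in this step may depend on $\kappa_E$. We consider only edges within distance $3D$ of $k$.

For an integer $q_0\le\rho\le D$, define $I_e^{[\rho]}$ as in (5) with two changes. Use state $j$, where $q_j\le\rho<q_{j+1}$, and restrict the paths defining $\chi(F)$ to $Q(F,\rho)$. Then $I_e^{[\rho]}$ depends only on inputs within distance $3\rho$ of $e$. By (P), (Q) and (10),
$$\mathbb P(I_e^{[\rho]}\ne I_e)\lesssim\rho^{-18}.\tag{13}$$

Write $[x]_c$ for $x$ clipped to $[-c,c]$. Put $\rho(e)=\max\{q_0,\lfloor d(e)^{1/10}\rfloor\}$ and define
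$$\widetilde\Delta=\sum_eG_e,\qquad G_e=\big[I_e^{[\rho(e)]}\big]_{C_2/d(e)}\,\big[g_e\big]_{\sqrt{d(e)}}.$$
By (6), (10), (11), (13) and Hölder's inequality,
$$\mathbb E|G_e-I_eg_e|\lesssim d(e)^{-1}\rho(e)^{-13}+d(e)^{-5/2}.$$
This is summable over the plane, so $|\mathbb E\widetilde\Delta-\Delta^\star|\lesssim1$ by part (a).

Let $e,e'$ be at distance $u\ge10q_0$. Reducing both radii to at most $u/10$ makes $G_e$ and $G_{e'}$ independent. By (13), this changes $G_e$ by $O(u^{-4}/d(e))$ in $L^2$, and likewise for $e'$. Hence, for edges at any distance $u$,
$$|\operatorname{Cov}(G_e,G_{e'})|\lesssim\frac{(1+u)^{-4}}{d(e)d(e')}.$$

Cut each shell $\{2^i\le d(e)<2^{i+1}\}$ into blocks by a grid of mesh $2^{i/10}$. The sum of $G_e$ over a block is bounded by a constant, and the variances of the block sums total $O(\log D)$. Each block shares inputs with $O(1)$ others, so the blocks split into $O(1)$ classes of mutually independent blocks. Bernstein's inequality in each class proves the tail bound. A union bound gives the simultaneous statement. ∎

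## 4 Failure of the Cramér–Rao rate

### 4.1 Main result

**Theorem 2.** Consider the square grid, and fix $L\ge1$ and $\kappa_E>1$.

(a) If $\lambda<1/\pi$, then $\mathcal M_{k,\ell}/\log D\to\infty$ as $D\to\infty$, uniformly in $n$, $k$ and $\ell$.

(b) There is a universal $\lambda_0>0$ such that, if $\lambda\le\lambda_0$, then $\mathcal M_{k,\ell}\ge\exp(c\sqrt{\log D})$ for all large $D$, where $c=c(L,\kappa_E)>0$.

*Proof outline.* To first order, a slow drift of the scores is detected through the number of wins in its direction. If local functions of the items' win totals approximate this number, then rare local perturbations of the scores can imitate the drift. For (a), the approximation is built from pairs of vortices. For (b), it comes from a percolation argument.

Constants in this section may depend on $L$, $\kappa_E$ and the slope $\alpha$ below.

### 4.2 Hiding a drift

Fix $0\le\alpha<\log\kappa_E$ and let $\theta^0(x)=\alpha(x_1+x_2)$. Expectations in this section are under $\theta^0$, so the $y_e$ are independent $\operatorname{Bin}(L,p)$ variables with $p=\sigma(\alpha)$. Define $s$ by $\langle\xi,s\rangle=\langle\nabla\xi,y\rangle$. Up to a constant, $s_x$ is the number of wins of item $x$.

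A *block* is the set of edges whose tails lie in an $N\times N$ square. A node is *interior* if all four of its edges belong to the block. For $i=1,2$, let $Y_i$ be the sum of $y_e-Lp$ over the block's edges in direction $i$.

**Lemma 4.** Let $1/N\le\gamma\le1$ and $A\ge1$. Suppose that for $i=1,2$ there is a centered $f_i$ with
$$\mathbb E(Y_i-f_i)^2\le\gamma N^2.$$
Suppose also that $f_i$ is a sum of at most $N^2$ terms, each bounded by $e^A$ and depending on $s$ at no more than $A$ interior nodes. Then $\mathcal M_{k,\ell}\gtrsim\gamma^{-1}\log D$ whenever $D\ge(Ne^A)^C$.

*Proof.* For $\xi$ supported on interior nodes, the likelihood ratio of $\theta^0+\xi$ to $\theta^0$ is
$$\Lambda_\xi=e^{\langle\xi,s\rangle}/\mathbb Ee^{\langle\xi,s\rangle}.$$
Each $s_x$ takes $4L+1$ values. Apply Vandermonde interpolation in each coordinate, with $4L+1$ fixed points of $[0,(\log\kappa_E-\alpha)/2]$. This gives
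$$f_i=\int\Lambda_\xi\,d\nu_i(\xi)$$
for a finitely supported signed measure $\nu_i$. Its total mass is $\mathbb Ef_i=0$. The total variation of $\nu_i$, the ratios $\Lambda_\xi$ on its support, and $N^4$ are all at most $K=(Ne^A)^{C'}$.

For a small $c>0$, put $\zeta^2=c/(\gamma\log D)$ and
$$u(x)=\zeta\sum_\rho\min\{1,\|x-k\|_\infty/\rho\},$$
where $\rho$ ranges over the powers of two in $[\sqrt D,D]$. Then
$$u(\ell)-u(k)\asymp\zeta\log D,\qquad\|\nabla u\|_2^2\lesssim\zeta^2\log D,\qquad\|\nabla u\|_\infty\lesssim\zeta/\sqrt D.$$

Tile the plane by blocks. Call a block *regular* if it lies in the grid, and $\nabla u$ equals a constant $\beta$ on its edges in one direction $i$ and vanishes on the others. The remaining edges with $\nabla u\ne0$ lie within $O(N)$ of the grid boundary, a diagonal through $k$, or one of the squares $\|x-k\|_\infty=\rho$. They contribute $O(\zeta^2N/\sqrt D)$ to $\|\nabla u\|_2^2$.

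We define two priors, starting from $\theta^0$ and from $\theta^0+u$ respectively. In each regular block, independently, add a perturbation $\xi$. Its law is $(\beta\nu_i)_+$ under the first prior and $(\beta\nu_i)_-$ under the second, with the remaining probability placed at $\xi=0$. The condition on $D$ ensures that this remaining probability is at least $1/2$, and that both priors are supported in $\Theta$.

Let $p_0,p_1$ be the resulting densities of the data in one regular block, relative to $\theta^0$. The drift alone has likelihood ratio $1+\beta Y_i+O(\beta^2N^4)$, and it changes each $\Lambda_\xi$ by $O(|\beta|N^2K)$. Therefore
$$p_0\ge\tfrac12,\qquad p_1-p_0=\beta(Y_i-f_i)+O(\beta^2K^3).$$
The $\chi^2$ divergence in this block is $O(\gamma\beta^2N^2+\beta^4K^6)=O(\gamma\beta^2N^2)$.

Summing over regular blocks and the remaining edges, the total Kullback–Leibler divergence is $O(\gamma\zeta^2\log D)=O(c)$. Under the two priors, $\theta_k-\theta_\ell$ lies in two intervals of bounded length whose distance is of order $\zeta\log D$. For small $c$, Le Cam's method gives the claim. ∎

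### 4.3 Proof of Theorem 2(a)

Choose $\alpha$ so that $\lambda_\alpha:=Lp(1-p)<1/\pi$, and work on $\mathbb Z^2$. A complex function of $y$ is *local* if it depends on finitely many edges. For local $f$ and $g$, define
$$[f,g]=\sum_{x\in\mathbb Z^2}\operatorname{Cov}(f,g^x),$$
where $g^x$ is the translate of $g$ by $x$. The number $[f,f]$ is the limit of $N^{-2}$ times the variance of the sum of the translates of $f$ over an $N\times N$ square. So the form is positive semidefinite and defines a Hilbert space.

Let $\mathcal S$ be the closure of the space of local functions of $s$. Let $y_1,y_2$ be the counts on the horizontal and vertical edges leaving the origin.

It suffices to prove $y_1\in\mathcal S$, since then $y_2\in\mathcal S$ by symmetry. Indeed, given $\gamma$, choose a real local function $f$ of $s$ with $[y_1-f,y_1-f]<\gamma/4$. For large $N$, the sum of those centered translates of $f$ that involve only interior nodes satisfies the hypothesis of Lemma 4. Since $\gamma$ is arbitrary, part (a) follows.

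**Step 1: vortex pairs.** Identify the plane with $\mathbb C$, and let $j$ be large. For faces with $F'-F\in\mathcal W_j:=[-j,j]\times[j,2j]$, put
$$t(x)=\vartheta\big(|x-F|/j\big)\operatorname{Arg}\frac{x-F}{x-F'},\qquad\Lambda_{F,F'}=\frac{e^{\mathrm i\langle t,s\rangle}}{\mathbb Ee^{\mathrm i\langle t,s\rangle}}.$$
Here $\vartheta$ is a fixed Lipschitz cutoff, equal to $1$ on $[0,5]$ and $0$ on $[6,\infty)$.

The function $t$ jumps by $2\pi$ across the segment from $F$ to $F'$. Let $\omega$ be $\nabla t$ with these jumps removed. It is supported within $7j$ of $F$, and on any ball of radius $O(j)$ around $F$,
$$\omega=\omega^F-\omega^{F'}+O(1/j),$$
where $\omega_e^F$ is the signed angle that $e$ subtends at $F$. Consequently $\|\omega\|_\infty\le2$, $\sum_e\omega_e^2\lesssim\log j$ and $\sum_e|\omega_e|^3\lesssim1$.

Along each lattice line $\nabla t$ sums to zero. Counting the jumps, we get, with a fixed choice of signs,
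$$\sum_{e\text{ horizontal}}\omega_e=\pm2\pi(F'-F)_2,\qquad\sum_{e\text{ vertical}}\omega_e=\mp2\pi(F'-F)_1.\tag{14}$$

Because $y$ is integer-valued, the jumps do not affect $\Lambda_{F,F'}$. In terms of the individual outcomes $y_e^{(m)}\in\{0,1\}$,
$$\Lambda_{F,F'}=\prod_e\prod_{m=1}^L\big(1+\mu(\omega_e)(y_e^{(m)}-p)\big),\qquad\mu(\omega)=\frac{e^{\mathrm i\omega}-1}{1-p+pe^{\mathrm i\omega}}=\mathrm i\omega+O(\omega^2).\tag{15}$$

Fix $F$, and define
$$\Phi_j=j^{-3}\sum_{F'\in F+\mathcal W_j}\Lambda_{F,F'}\in\mathcal S.$$

**Step 2: the sequence $\Phi_j$ is bounded.** Consider a second pair $(H,H')$, with edge function $\omega'$. If the supports of $\omega$ and $\omega'$ are disjoint, the two vortex functions are independent. Otherwise all four faces lie well inside a ball of radius $O(j)$ that contains both supports. Comparing the sum over this ball with $\int\nabla\log|x-F|\cdot\nabla\log|x-H|\,dx$ gives
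$$\sum_e\omega_e^F\omega_e^H=2\pi\log\frac j{1+|F-H|}+O(1).$$
The same estimate holds for the other three combinations of faces. The combinations $(F,H')$ and $(F',H)$ enter $\langle\omega,\omega'\rangle$ with a minus sign, so their contribution is bounded above by a constant.

By (15) and the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$,
$$\big|\mathbb E\Lambda_{F,F'}\overline{\Lambda_{H,H'}}\big|\lesssim e^{\lambda_\alpha\langle\omega,\omega'\rangle}\lesssim\Big(\frac j{1+|F-H|}\Big)^{2\pi\lambda_\alpha}\Big(\frac j{1+|F'-H'|}\Big)^{2\pi\lambda_\alpha}.$$
The right side is bounded below by a positive constant, so the covariance obeys the same bound. Since $2\pi\lambda_\alpha<2$, the sums over $H$ and over $H'$ are each $O(j^2)$. There are $O(j^2)$ choices of $F'$, and hence $[\Phi_j,\Phi_j]\lesssim1$.

**Step 3: the weak limit.** Let $g$ be local. By (15), $\operatorname{Cov}(\Lambda_{F,F'},g)$ is a polynomial in finitely many $\mu(\omega_e)$. It has no constant term, and its linear term is $\sum_e\mu(\omega_e)\operatorname{Cov}(y_e,g)$. Summing over translates gives
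$$[\Lambda_{F,F'},g]=\mathrm i\,[y_1,g]\sum_{e\text{ horizontal}}\omega_e+\mathrm i\,[y_2,g]\sum_{e\text{ vertical}}\omega_e+O_g(\log j).$$
By (14) and the symmetry of $\mathcal W_j$, we get $[\Phi_j,g]\to\pm6\pi\mathrm i\,[y_1,g]$. Together with Step 2, this shows that $\Phi_j$ converges weakly to $\pm6\pi\mathrm i\,y_1$. A closed subspace is weakly closed, so $y_1\in\mathcal S$. ∎

### 4.4 Proof of Theorem 2(b)

For small $\lambda_0$ we have $\kappa_E>e$. Take $\alpha=\log\kappa_E-1$, so that $\mathbb P(y_e<L)\le4e\lambda$.

Work in one block, and let $\mathcal I$ be its interior. For $\mathcal U\subset\mathcal I$, let $y'$ be a conditionally independent copy of $y$ given $s_{\mathcal U}$. A *cluster* is a connected component of $\{e:y_e\ne y_e'\}$. Clusters have two properties.

- The restriction of $y-y'$ to a cluster has zero divergence on $\mathcal U$. Exchanging $y$ and $y'$ on a cluster therefore preserves their joint law.

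- The cluster of a given edge has at least $m$ edges with probability at most $2^{-m}$. Indeed, at most $17^m$ connected sets of $m$ edges contain that edge. If $y$ and $y'$ disagree throughout such a set, then one of them is below $L$ on at least half of it. Both have the original product law, so this has probability at most $2^{m+1}(4e\lambda)^{m/2}$. A small universal $\lambda_0$ gives the claim.

First take $\mathcal U=\mathcal I$. By the exchange symmetry, the cross terms between clusters in $\mathbb E(Y_i(y)-Y_i(y'))^2$ vanish. A cluster with only interior nodes carries a circulation, which contributes zero to $Y_i(y)-Y_i(y')$. Every other cluster meets one of $O(N)$ boundary nodes. Thus
$$\mathbb E\big(Y_i-\mathbb E[Y_i\mid s_{\mathcal I}]\big)^2\lesssim N.$$

Next fix an edge $e$, and let $\mathcal U=\mathcal U_e$ be the set of interior nodes within distance $m$ of $e$. Put $g(y)=\mathbb E[y_e\mid s_{\mathcal I}]$. Then
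$$\mathbb E\big(g-\mathbb E[y_e\mid s_{\mathcal U_e}]\big)^2=\tfrac12\,\mathbb E\big[(y_e-y_e')(g(y)-g(y'))\big]\le L^22^{-m}.$$
To see the inequality, suppose that the cluster of $e$ has fewer than $m$ edges. Exchanging it reverses the sign of $y_e-y_e'$ and leaves $s_{\mathcal I}$ unchanged in both copies. So this event contributes zero.

Take $m=\lceil10\log N\rceil$, and let $f_i$ be the sum of $\mathbb E[y_e\mid s_{\mathcal U_e}]-Lp$ over the edges in direction $i$. Lemma 4 applies with $\gamma\asymp1/N$ and $A\asymp\log^2N$. Choosing $N=\lfloor\exp(c'\sqrt{\log D})\rfloor$ for a small $c'$ completes the proof. ∎

## 5 Discussion

On planar grids, the resistance rate is attainable with a number of comparisons per item that does not grow with $n$, but only above a critical value. Several questions remain open.

We have placed the critical information between $1/\pi$ and a large constant, and we do not know its value. We also do not know the exact growth of the risk below it. Our estimator has very large constants and is not the MLE, so a practical method with the same guarantee would be valuable. Finally, we have not treated the randomly thinned grids of [3] with vanishing sampling probability.

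## Appendix A Deferred proofs

### A.1 Proof of Proposition 1

Let $\theta^0(x)=(\log\kappa_E-\frac12)(x_1+x_2)$, and define
$$u_{z,\rho}(x)=\Big(\log\frac{1+\rho}{1+\|x-z\|_\infty}\Big)_+.$$
For $0\le\zeta\le1/2$, the vector $\theta^0+\zeta u_{z,\rho}$ lies in $\Theta$, and all its edges have information $O(\lambda)$. Its Kullback–Leibler divergence from $\theta^0$ is therefore $O(\lambda\zeta^2\log(1+\rho))$.

For the first claim, apply Le Cam's method with $z=k$, $\rho=D$ and $\zeta^2=c/(\lambda\log(2+D))$.

For the second, take $\rho=n^{1/4}$ and $\zeta^2=c/\lambda$. Choose $\asymp\sqrt n$ centers $z$ whose bumps have disjoint supports. The resulting score vectors are separated by at least $c'\zeta\log n$ in the largest pairwise error, and Fano's inequality applies. ∎

### A.2 Proof of Corollary 1

Constants here may depend on $\kappa_E$. For $r<100$, use only the nearest-neighbor edges and apply Theorem 1. Assume now that $r\ge100$, and let $m=\lfloor r/8\rfloor$.

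**Indirect comparisons.** For a two-edge path $x,w,x'$, pair the comparisons on its two edges to form $L$ trials. A trial is *concordant* if $x$ beats $w$ and $w$ beats $x'$, or if both outcomes are reversed. Concordance has probability at least $2/(1+\kappa_E)^2$. Given concordance, the trial is a BTL comparison of $x$ with $x'$.

Two items at $\ell_1$ distance at most $r/2$ have $\gtrsim r^2$ common neighbors. The empirical log-odds of their concordant trials, clipped to $[-\log\kappa_E,\log\kappa_E]$, has mean squared error $O(1/(r^2L))$. Adding $O(1)$ such estimates gives the same bound for any two items at distance $O(r)$.

**Independent coarse grids.** Split $\{1,\dots,m(\lfloor\sqrt n/m\rfloor-2)\}^2$ into its $m^2$ cosets modulo $m$. Each coset is a square grid with mesh $m$.

Let $e_1,e_2$ be the coordinate vectors, and let $u$ range over the integer points of $(0,m/2)^2$. Assign to the coarse edge $(x,x+me_1)$ the two-edge paths through $x+u$. Assign to $(x,x+me_2)$ those through $x+me_1+u$. Up to sign, the displacements used are
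$$(u_1,u_2),\qquad(m-u_1,-u_2),\qquad(m+u_1,u_2),\qquad(m+u_1,u_2-m).$$
These are all distinct and have $\ell_1$ length at most $r$. So the paths lie in the graph and are edge-disjoint.

Divide the trials among the folded copies of Section 3.2. Each copy of a coarse edge has at least $L'\asymp r^2L$ concordant trials, except with probability $e^{-cL'}$. If it does, keep the first $L'$ of them. Otherwise freeze the edge from the start and set $\widehat\theta_e=0$.

These exceptions are independent across edges. For $L'\ge C(\kappa_E)$, they preserve (6), Lemma 1 and the case $j=0$ of Lemma 3. Hence Theorem 1(a) holds on each coarse grid, with $\lambda\asymp r^2L$.

**Averaging.** In each coset, choose nodes $k'$ and $\ell'$ within distance $4m$ of $k$ and $\ell$. Estimate $\theta_k^\star-\theta_{k'}^\star$ and $\theta_{\ell'}^\star-\theta_\ell^\star$ by indirect comparisons, and estimate $\theta_{k'}^\star-\theta_{\ell'}^\star$ by Theorem 1(a). Add the three estimates and average over cosets.

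The averaged end terms have mean squared error $O(1/(r^2L))$ by convexity. The $m^2$ middle terms are independent. Each has squared bias $O(1/(r^2L))$ and variance $O(\log(2+D/r)/(r^2L))$. Averaging divides this variance by $m^2\asymp r^2$, which gives the stated bound. ∎
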